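# On a two-level Hermitian and skew-Hermitian splitting method for convection–diffusion systems with finite-energy flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study centered difference discretizations of the Dirichlet problem for $-\Delta u+\beta\cdot\nabla u=f$, with a divergence-free flow $\beta$, on bounded Lipschitz domains in two and three dimensions. The standard bound for the Hermitian/skew-Hermitian splitting (HSS) iteration grows like $1/h$, and that for preconditioning by the Hermitian part grows like the Péclet number $P$. We construct a two-level inexact HSS iteration with diagonal shift matrices which, up to logarithmic factors, needs only $\sqrt P$ shifted Hermitian and skew-Hermitian solves. The flow may recirculate and may cross the boundary anywhere. For Lipschitz flows the shifts are explicit. The result also holds for bounded flows whose gradient is merely in $L^p$, $p\ge2$, provided that $P$ is measured in this norm and $h\|\beta\|_\infty\le1$. The shifts are then computed from a discrete logistic equation. For $p>2$ the number of solves after this set-up is bounded independently of the mesh.

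*AMS classification:* 65F10; 65N06; 65N22

*Keywords:* Hermitian matrix; Skew-Hermitian matrix; Inexact iterations; Convection–diffusion equation; Péclet number; Hardy inequality

## 1. Introduction

Let

$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n}, \tag{1.1}$$

where $H=\frac12(A+A^*)$ is positive definite and $S=\frac12(A-A^*)$. The HSS iteration of Bai, Golub and Ng [2] alternates between solves with $\alpha I+H$ and $\alpha I+S$. With a suitable $\alpha>0$ it contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of $H$. In [3] the same authors replace both solves by inner iterations, ask how the total work can be minimized, and test their methods on a convection–diffusion equation with a variable flow.

The model problem of this subject is

$$-\Delta u+\beta\cdot\nabla u=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.2}$$

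Write $h$ for the mesh size and $P$ for the size of $\beta$, the Péclet number. Two kinds of bounds are available for splitting iterations.

The first kind is independent of $P$. Since $\kappa\sim h^{-2}$, it gives $O(1/h)$ steps per digit. The inexact methods of [3] and the accelerated splitting of Chen and Wei [8] have bounds of this order at best. Preconditioned HSS [4,6] can remove the dependence on $h$, but with a Laplacian-like shift its second half-step is again a convection–diffusion problem.

The second kind is independent of $h$. The methods of Concus, Golub, Widlund and Rapoport [10,21,18] need $O(P)$ solves with $H$ per digit; see [14] for recent work. They also converge superlinearly, because the $j$th singular value of $H^{-1/2}SH^{-1/2}$ is $O(Pj^{-1/d})$; cf. [12,21]. Removing the largest eigenvalues before applying the Chebyshev bound gives the order $P^{d/(d+1)}$ in exact arithmetic. We know of no better published mesh-independent bound for splitting iterations with general flows. The analysis of varying shifts relies on commutativity or on a substitute for it, as in [20].

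Our main result, Theorem 5.3, lowers the exponent to $1/2$, and does so for very rough flows. Let $\Omega$ be a bounded Lipschitz domain, $d\in\{2,3\}$, $\operatorname{div}\beta=0$, and

$$P=\max\{1,\ \|\beta\|_{L^\infty}+\|\nabla\beta\|_{L^p}\},\qquad 2\le p\le\infty. \tag{1.3}$$

By a *shifted solve* we mean the solution of a system with matrix $D+H$ or $D+S$, where $D$ is positive and diagonal. We use centered differences with $Ph^2\le1$; otherwise the HSS bound $1/h$ is already below $\sqrt P$. If $p<\infty$, we also assume $h\|\beta\|_\infty\le1$. For fixed $p>2$, the residual is then reduced by a factor $\varepsilon$ with

$$O\big(\sqrt P\,\ln(2P)\,\ln(2P/\varepsilon)\big)$$

shifted solves. For $p=2$, the finite-energy case, $P$ is replaced by $P(1+\ln(1/h))$. For $p<\infty$ there is also a set-up of $O(\sqrt P\ln^2(2/h))$ shifted Hermitian solves. Nothing is assumed about streamlines, stagnation points, inflow or outflow. In three dimensions the flow need not be continuous.

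The method is motivated by the following heuristic. A quantity carried by a smooth flow has little structure below the Batchelor scale $P^{-1/2}$ [5]. One may therefore cap the eigenvalues of $H$ at about $P$, which leaves a condition number of order $P$. Boundary layers and regions of large strain produce finer scales, so the cap must be raised there. We show that it can be raised far enough without changing the order of the condition number.

Several known ideas enter the proof. The two-level argument follows the pattern of smoothing and approximation properties in multigrid theory [13]. The main estimate differentiates the equation, as in Bernstein's method, and uses a convexity computation of relative entropy type [15]. Weights that are carried by the flow and react to a large velocity gradient were used for compactness proofs by Bresch and Jabin [7]; see also Crippa and De Lellis [11].

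Section 2 defines the iteration and Section 3 collects lemmas. Section 4 gives convergence theorems for general matrices, and Section 5 applies them to (1.2). Section 6 discusses the scope of the results. The longer proofs are in the Appendix.

## 2. The two-level IHSS iteration

For Hermitian positive definite $M$, put $\|z\|_M=(z^*Mz)^{1/2}$. Inequalities between Hermitian matrices refer to the semidefinite order. Let $B\le T$ be Hermitian positive definite, and let $\nu,\tau>0$ satisfy

$$T\le\nu^2H,\qquad \|Sz\|_{B^{-1}}\le\tau\|z\|_H\quad\text{for all }z. \tag{2.1}$$

The capped Hermitian part is the parallel sum [1] of $H$ and $T$. We set

$$\widetilde H=(H^{-1}+T^{-1})^{-1},\qquad \alpha=(1+\nu^2)^{-1/2}.$$

**The two-level inexact HSS (TIHSS) iteration method.** Choose $x^{(0)}$. For $k=0,1,2,\dots$, put $r=b-Ax^{(k)}$ and perform two stages.

1. Find $u$ such that $\rho_1=r-(\widetilde H+S)u$ satisfies
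$$\|\rho_1\|_{T^{-1}}\le\tfrac{\alpha}{20}\|r\|_{B^{-1}}. \tag{2.2}$$
2. Find $x^{(k+1)}$ such that $\rho_2=b+B(x^{(k)}+u)-(B+A)x^{(k+1)}$ satisfies
$$\|\rho_2\|_{B^{-1}}\le\tfrac18\|r\|_{B^{-1}}. \tag{2.3}$$

Any inner solvers that meet these tolerances may be used. We count the work for the following pair.

**The TIHSS(HSS, Lanczos) iteration method.** In stage 1, start from $u=0$ and repeat $\mu$ times

$$\begin{cases} f=(\alpha T-S)u+r,\\[2pt] y=\frac1{1+\alpha}T^{-1}f+\frac1{(1+\alpha)^2}\big(\frac{\alpha}{1+\alpha}T+H\big)^{-1}f,\\[2pt] u:=(\alpha T+S)^{-1}(2\alpha Ty-f+r).\end{cases} \tag{2.4}$$

In stage 2, start from $x^{(k)}+(T+H)^{-1}Tu$. Take $\ell$ steps of the minimal residual Lanczos method [18] with preconditioner $B+H$. Finally, add $(B+H)^{-1}$ times the current stage-2 residual.

One outer step takes at most $2\mu+\ell+3$ solves, with four fixed matrices, and stores a bounded number of vectors. The matrix $\widetilde H$ is never formed.

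## 3. Basic lemmas

Throughout this section we assume $B\le T$ and (2.1).

**Lemma 3.1.** *Let $Q=(T+H)^{-1}T$. Then*

$$\alpha^2T\le\widetilde H\le T,\qquad \widetilde H\le H,\qquad H-\widetilde H=\widetilde HT^{-1}H=HT^{-1}\widetilde H,$$

*and $\|Qu\|_H^2+\|u-Qu\|_T^2=\|u\|_{\widetilde H}^2$ for all $u$.*

**Proof.** The displayed relations follow from $\widetilde H^{-1}=H^{-1}+T^{-1}$ and $H^{-1}\le\nu^2T^{-1}$. For the last one, use $Q=H^{-1}\widetilde H$ and $I-Q=T^{-1}\widetilde H$. □

**Lemma 3.2.** *After $\mu$ steps of (2.4),*

$$\|\rho_1\|_{T^{-1}}\le\alpha^{-3}\exp(-2\alpha\mu)\|r\|_{T^{-1}}.$$

**Proof.** After a congruence we may take $T=I$. Then $y=(\alpha I+\widetilde H)^{-1}f$, so (2.4) is the HSS iteration for $\widetilde A=\widetilde H+S$. The spectrum of $\widetilde H$ lies in $[\alpha^2,1]$. By [2] (see [3, Lemma 3.1]), each step multiplies the error norm $\|(\alpha I+S)\,\cdot\,\|_2$ by at most

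$$\max_{\alpha^2\le\lambda\le1}\frac{|\alpha-\lambda|}{\alpha+\lambda}=\frac{1-\alpha}{1+\alpha}\le\exp(-2\alpha).$$

Since $\|\widetilde H-\alpha I\|_2\le1-\alpha$ and $\|\widetilde A^{-1}\|_2\le\alpha^{-2}$, we have $\|\widetilde A(\alpha I+S)^{-1}\|_2\le\alpha^{-1}$ and $\|(\alpha I+S)\widetilde A^{-1}\|_2\le\alpha^{-2}$. □

**Lemma 3.3** (cf. [18,21]). *Let $M=B+H$. For even $\ell$, the residuals $s_\ell$ of the minimal residual Lanczos method for the matrix $M+S$ satisfy*

$$\|s_\ell\|_{M^{-1}}\le2\exp\big(-\ell/(1+\tau)\big)\|s_0\|_{M^{-1}}.$$

**Proof.** The method minimizes $\|\pi(I+K)M^{-1/2}s_0\|_2$ over polynomials $\pi$ of degree at most $\ell$ with $\pi(0)=1$, where $K=M^{-1/2}SM^{-1/2}$. The matrix $K$ is skew-Hermitian, and $\|K\|_2\le\tau$ by (2.1). For even $\ell$, the Chebyshev polynomial of the segment $1+\mathrm i[-\tau,\tau]$ gives the factor $1/\cosh(\ell\operatorname{arsinh}(1/\tau))$. Finally, $\operatorname{arsinh}(1/\tau)\ge1/(1+\tau)$. □

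## 4. Convergence analyses

We measure errors in the norm

$$|||z|||^2=\|z\|_H^2+\|Az\|_{B^{-1}}^2.$$

From $\|z\|_H^2=\operatorname{Re}z^*Az$ we get $\|z\|_H\le\|Az\|_{H^{-1}}\le\nu\|Az\|_{B^{-1}}$. Hence

$$\|Az\|_{B^{-1}}\le|||z|||\le\alpha^{-1}\|Az\|_{B^{-1}}. \tag{4.1}$$

Convergence rests on a single inequality, a weighted matrix analogue of elliptic regularity.

**Theorem 4.1.** *Assume $B\le T$, (2.1), and*

$$\|Hz\|_{T^{-1}}\le\tfrac14|||z|||\quad\text{for all }z\in\mathbb C^n. \tag{4.2}$$

*Let $x^*$ solve (1.1). Then every TIHSS sequence satisfies*

$$|||x^{(k+1)}-x^*|||\le\tfrac12|||x^{(k)}-x^*|||,$$

*and therefore $\|b-Ax^{(k)}\|_{B^{-1}}\le\alpha^{-1}2^{-k}\|b-Ax^{(0)}\|_{B^{-1}}$.*

The next theorem gives sufficient numbers of inner steps. They do not grow with $k$.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, TIHSS(HSS, Lanczos) meets (2.2) and (2.3) if $\ell$ is even and*

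$$\mu\ge\frac1{2\alpha}\ln\frac{20}{\alpha^4},\qquad \ell\ge(1+\tau)\ln\frac{64(1+\tau)^2}{\alpha}.$$

Up to logarithms, an outer step thus costs $1+\nu+\tau$ solves. The task is to find a diagonal $T$ that is large enough for (4.2) and still has a small $\nu$.

## 5. Efficiency analyses

### 5.1. The discrete problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\beta\in L^\infty(\Omega)^d\cap W^{1,p}(\Omega)^d$ be real and divergence-free, and define $P$ by (1.3). From now on, $c$ and $C$ denote positive constants that depend only on $\Omega$. Put $\delta(y)=\operatorname{dist}(y,\mathbb R^d\setminus\Omega)$.

The unknowns belong to the nodes

$$\Omega_h=\{i\in h\mathbb Z^d:\ i+(-h,h)^d\subset\Omega\}.$$

Vectors are extended by zero to the other nodes unless stated otherwise. We write $i\sim j$ for lattice neighbors, and $\delta_i=\delta(i)$.

If $i\sim j$ and one of them lies in $\Omega_h$, let $\beta_{ij}$ be the mean of $\beta\cdot(j-i)/h$ over the common face of the cubes of side $h$ centered at $i$ and $j$. On all other edges put $\beta_{ij}=0$. Then $\beta_{ji}=-\beta_{ij}$, and $\sum_{j\sim i}\beta_{ij}=0$ for $i\in\Omega_h$. The centered scheme for (1.2) is $A=H+S$, where

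$$(Hz)_i=\frac1{h^2}\sum_{j\sim i}(z_i-z_j),\qquad (Sz)_i=\frac1{2h}\sum_{j\sim i}\beta_{ij}z_j,\qquad i\in\Omega_h. \tag{5.1}$$

We assume $Ph^2\le1$ and distinguish two cases:

- **Case L (Lipschitz flows):** $p=\infty$.
- **Case S (Sobolev flows):** $2\le p<\infty$ and $h\|\beta\|_\infty\le1$.

Define

$$\vartheta=\begin{cases}1/(\min\{p,3\}-2),&p>2,\\ 1+\ln(1/h),&p=2,\end{cases}\qquad s=2+\frac1\vartheta,\qquad m=\frac1{s-1}.$$

Thus $\vartheta\ge1$, $\frac12\le m<1$, $ms=1+m$ and $1-m=1/(1+\vartheta)$.

### 5.2. The shift matrices

For $i\in\Omega_h$, measure the local strain by

$$V_i=1+\frac1{Ph}\max|\beta_{i'j'}-\beta_{ij}|.$$

The maximum is over all $j\sim i$ and all $i'\sim i$ in $\Omega_h$, with $j'=j+i'-i$. An empty maximum is zero. Powers of vectors and inequalities between vectors are understood entrywise, and $\mathbf 1$ is the vector of ones.

In Case S we need a weight that is large downstream of places where $V$ is large. We obtain it from the logistic equation $\mathcal F(w)=0$, where

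$$\mathcal F(w)=A(w-\mathbf 1)+P(w^{1+m}-V^s).$$

Start from the constant vector $w=(\max_iV_i)^{1/m}\mathbf 1$, and take $J=\lceil3\log_2(3/h)\rceil$ Newton steps $w\mapsto w^+$:

$$\big(A+(1+m)P\operatorname{diag}(w^m)\big)(w^+-\mathbf 1)=P\big(V^s+mw^{1+m}-(1+m)w^m\big). \tag{5.2}$$

Call the result $\bar w$.

**Theorem 5.1.** *In Case S,*

$$1\le\bar w_i^{\,m}\le\max_jV_j,\qquad \mathcal F(\bar w)\ge0,\qquad h^d\sum_{i\in\Omega_h}\bar w_i^{1+m}\le C.$$

*A vector $\hat w$ with $\|\hat w-\bar w\|_\infty\le\frac14$ can be computed with at most $C\sqrt P\ln^2(2/h)$ shifted Hermitian solves.*

Now set

$$W=\operatorname{diag}(\delta_i^{-2})\ \text{ in Case L},\qquad W=\operatorname{diag}(\delta_i^{-2}+\hat w_i^{\,m})\ \text{ in Case S}.$$

The following estimate is the core of the paper. Writing $Hz=Az-Sz$ would give it with $P^2$ in place of $P$.

**Theorem 5.2.** *In Cases L and S, $cI\le W\le CH$, and*

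$$\|Hz\|_{W^{-1}}^2\le C\vartheta\big(\|Az\|_2^2+P\|z\|_H^2\big)\quad\text{for all }z. \tag{5.3}$$

### 5.3. The total number of solves

**Theorem 5.3.** *Let $\Omega$ and $\beta$ be as in Section 5.1, let $Ph^2\le1$, and assume Case L or Case S. There is a constant $C_*$, depending only on $\Omega$, with the following property. Take*

$$B=PI,\qquad T=C_*\vartheta P\,W.$$

*Then (2.1) holds with $\nu=C\sqrt{\vartheta P}$ and $\tau=\sqrt{dP}$. Choose the smallest $\mu$ and $\ell$ allowed by Theorem 4.2. For all $b$, $x^{(0)}$ and $0<\varepsilon<1$, TIHSS(HSS, Lanczos) reaches $\|b-Ax^{(k)}\|_2\le\varepsilon\|b-Ax^{(0)}\|_2$ with at most*

$$C\sqrt{\vartheta P}\,\ln(2\vartheta P)\,\ln(2\vartheta P/\varepsilon)$$

*shifted solves. In Case S, the set-up of Theorem 5.1 is needed once in addition.*

**Proof.** Since $(Sz)_i=(2h)^{-1}\sum_{j\sim i}\beta_{ij}(z_j-z_i)$, the Cauchy–Schwarz inequality gives

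$$\|Sz\|_2^2\le dP^2\|z\|_H^2. \tag{5.4}$$

Together with $W\le CH$, this proves (2.1). By (5.3), $\|Hz\|_{T^{-1}}^2\le(C/C_*)|||z|||^2$. For large $C_*$ we therefore have (4.2), and also $B\le T$.

By Theorem 4.1, $\lceil\log_2(1/(\alpha\varepsilon))\rceil$ outer steps suffice. By Theorem 4.2, each takes at most $C\sqrt{\vartheta P}\ln(2\vartheta P)$ shifted solves. □

## 6. Conclusion and remarks

With shifts that vary in space, a splitting iteration solves the centered convection–diffusion system in about $\sqrt P$ shifted solves. This holds for every Lipschitz divergence-free flow. On meshes with $h\|\beta\|_\infty\le1$, it holds for every bounded divergence-free flow with a square-integrable gradient.

The bounds count shifted solves in exact arithmetic, not floating-point operations. As in every HSS method, the skew-Hermitian solves may be expensive. In Case S the matrix is a diagonally dominant M-matrix, for which randomized elimination runs in nearly linear time [9]; we claim no improvement on that. Our constants are not optimized, and we report no experiments.

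We have not proved that the exponent $1/2$ is optimal for (1.2). The restriction $p\ge2$ enters through the convexity of $\xi^2w^{-m}$, which fails for $m>1$. Finite element matrices and compressible flows, including the test flow of [3], are not covered by Section 5. For any such system with positive definite Hermitian part, Section 4 reduces the question to (2.1) and (4.2).

## 7. Appendix

**Proof of Theorem 4.1.** Put $e=x^*-x^{(k)}$ and $v=e-u$, so that $r=Ae$. Lemma 3.1 gives

$$(\widetilde H+S)v=-\widetilde Hg,\qquad g=T^{-1}He-\widetilde H^{-1}\rho_1. \tag{7.1}$$

By (4.2) and (2.2),

$$\|g\|_{\widetilde H}\le\|He\|_{T^{-1}}+\alpha^{-1}\|\rho_1\|_{T^{-1}}\le\tfrac3{10}|||e|||.$$

Since $\operatorname{Re}v^*Sv=0$, (7.1) implies $\operatorname{Re}v^*\widetilde H(v+g)=0$. Consequently,

$$\|v\|_{\widetilde H}\le\|g\|_{\widetilde H}=\|2v+g\|_{\widetilde H}\le\tfrac3{10}|||e|||. \tag{7.2}$$

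An exact second stage would leave the error $z=(B+A)^{-1}Bv$. Then $B^{-1}Az=v-z$, so

$$|||z|||^2=\operatorname{Re}(Az)^*z+\operatorname{Re}(Az)^*(v-z)=\operatorname{Re}z^*A^*v.$$

By (7.1) and Lemma 3.1,

$$A^*v=Hv-Sv=HT^{-1}\widetilde Hv+\widetilde H(2v+g).$$

We have $\|\widetilde Hv\|_{T^{-1}}\le\|v\|_{\widetilde H}$ and $\|z\|_{\widetilde H}\le\|z\|_H$. Thus (4.2) and (7.2) yield

$$|||z|||^2\le\big(\|Hz\|_{T^{-1}}+\|z\|_H\big)\|g\|_{\widetilde H}\le\tfrac54|||z|||\cdot\tfrac3{10}|||e|||,$$

that is, $|||z|||\le\frac38|||e|||$.

The actual new error is $z+y$, where $(B+A)y=\rho_2$. Expanding the norm gives

$$\|\rho_2\|_{B^{-1}}^2=\|y\|_B^2+2\|y\|_H^2+\|Ay\|_{B^{-1}}^2\ge|||y|||^2.$$

Hence $|||y|||\le\frac18|||e|||$ by (2.3), which proves the contraction. The residual bound follows from (4.1). □

**Proof of Theorem 4.2.** Lemma 3.2 and $B\le T$ give (2.2). By (7.2), therefore, $\|u\|_{\widetilde H}\le\frac{13}{10}|||e|||$. The initial residual of stage 2 is

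$$s_0=r+B(u-Qu)-HQu-SQu.$$

With $M=B+H$, Lemma 3.1, (2.1) and (4.1) imply

$$\|s_0\|_{M^{-1}}\le\|r\|_{B^{-1}}+(2+\tau)\|u\|_{\widetilde H}\le4(1+\tau)\alpha^{-1}\|r\|_{B^{-1}}.$$

The final correction leaves $\rho_2=-SM^{-1}s_\ell$, so $\|\rho_2\|_{B^{-1}}\le\tau\|s_\ell\|_{M^{-1}}$. Lemma 3.3 and the choice of $\ell$ now give (2.3). □

**Proof of Theorem 5.1.**

*Step 1: bounds on $V$.* Let $i\sim i'$ lie in $\Omega_h$, and consider the box formed by their two cubes of side $h$. By the trace and Poincaré inequalities, $\beta_{ij}$ and $\beta_{i'j'}$ each differ from the mean of $\beta\cdot(j-i)/h$ over this box by at most $Ch$ times the mean of $|\nabla\beta|$. The boxes have bounded overlap, so

$$h^d\sum_i V_i^{\min\{p,3\}}\le C.$$

The same argument gives $V_i\le C$ in Case L, which we use later.

We also have $V_i\le1+2\|\beta\|_\infty/(Ph)$. In Case S it follows that

$$V_i\le3/h,\qquad Ph^2V_i\le3,\qquad h^d\sum_iV_i^s\le C. \tag{7.3}$$

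For $p=2$, the last bound uses $V_i^{s-2}\le(3/h)^{1/\vartheta}\le C$.

*Step 2: monotonicity* (cf. [17, Section 13.3]). In Case S, the off-diagonal entries of $A$ are nonpositive, $A\mathbf 1\ge0$ and $A^T\mathbf 1\ge0$. The matrix in (5.2) therefore has a nonnegative inverse.

The starting vector satisfies $w\ge\mathbf 1$ and $\mathcal F(w)\ge0$. Suppose an iterate has these properties. The right-hand side of (5.2) is nonnegative by Young's inequality, so $w^+\ge\mathbf 1$. Since $\mathcal F(w)\ge0$, we have $w^+\le w$. Convexity of $t^{1+m}$ gives $\mathcal F(w^+)\ge0$. This proves the first two assertions.

*Step 3: the integral bound.* Sum the entries of (5.2), using $\mathbf 1^TA(w^+-\mathbf 1)\ge0$ and $w^+\le w$:

$$(1+m)\sum_i(w_i^+)^{1+m}\le(1+m)\sum_iw_i^mw_i^+\le\sum_iV_i^s+m\sum_iw_i^{1+m}.$$

As $m/(1+m)\le\frac12$, iteration and (7.3) give

$$h^d\sum_i\bar w_i^{1+m}\le h^d\sum_iV_i^s+2^{-J}|\Omega|(3/h)^3\le C.$$

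*Step 4: the cost.* Let $w$ be an exact iterate and let $\|\hat w-w\|_\infty\le\frac14$. Subtracting the two Newton equations gives, entrywise,

$$\big(A+(1+m)P\operatorname{diag}(\hat w^m)\big)(\hat w^+-w^+)=m(1+m)P\int_w^{\hat w}t^{m-1}(t-w^+)\,dt.$$

Since $\mathbf 1\le w^+\le w$, the range of integration satisfies $|t-w^+|\le t\le\frac43\hat w$. The right-hand side is thus at most $2(1+m)P\hat w^m\|\hat w-w\|_\infty$ in modulus. Comparison with a constant vector yields

$$\|\hat w^+-w^+\|_\infty\le2\|\hat w-w\|_\infty.$$

It therefore suffices to solve each of the $J$ systems with an error of at most $2^{-J-2}$ in the maximum norm.

Each system has matrix $D+A$ with a diagonal $D\ge PI$, and a right-hand side of norm at most $Ch^{-C}$. By (5.4), Lemma 3.3 applies with $B=D$ and $\tau=\sqrt{dP}$; its proof uses only the second condition in (2.1). The Euclidean norm of the error is at most the $(D+H)^{-1}$-norm of the residual. Hence $C\sqrt P\ln(2/h)$ Lanczos steps suffice for each system. □

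**Proof of Theorem 5.2.** All matrices are real, so we may take $z$ real.

*Step 1: the bounds on $W$.* The lower bound follows from $\delta\le\operatorname{diam}\Omega$. For the upper bound we use Hardy's inequality on Lipschitz domains [16] and the Sobolev inequality:

$$\|Z/\delta\|_{L^2}+\|Z\|_{L^4}\le C\|\nabla Z\|_{L^2},\qquad Z\in H_0^1(\Omega).$$

The piecewise multilinear interpolant of $z$ lies in $H_0^1(\Omega)$, and $\delta_i\ge h$ on $\Omega_h$. Equivalence of norms on each cell therefore gives

$$\sum_{i\in\Omega_h}\delta_i^{-2}z_i^2\le C\|z\|_H^2,\qquad \Big(h^d\sum_iz_i^4\Big)^{1/2}\le Ch^d\|z\|_H^2.$$

In Case S, Theorem 5.1 and $2m\le1+m$ give $h^d\sum_i\hat w_i^{2m}\le C$. By Cauchy–Schwarz, $\sum_i\hat w_i^{\,m}z_i^2\le C\|z\|_H^2$. Thus $W\le CH$ in both cases.

*Step 2: the differentiated equation.* From now on, sums run over the whole lattice, and $\sum_{i,j}$ runs over ordered pairs of neighbors. Put $V_i=0$ outside $\Omega_h$. For any lattice function $y$, define

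$$(Ly)_i=\sum_{j\sim i}a_{ij}(y_i-y_j),\qquad a_{ij}=\frac1{h^2}-\frac{\beta_{ij}}{2h}.$$

Then $F=Lz$ agrees with $Az$ on $\Omega_h$. Write

$$g_i=\frac1h\Big(\sum_{j\sim i}(z_j-z_i)^2\Big)^{1/2},\qquad \mathcal R=\|Az\|_2^2+P\|z\|_H^2,$$

so that $\sum_ig_i^2=2\|z\|_H^2$.

Fix a coordinate direction, and let $i^+$ be the next node after $i$ in that direction. Put $\xi_i=(z_{i^+}-z_i)/h$. Then $|\xi_i|\le g_i$, and

$$(L\xi)_i=\frac{F_{i^+}-F_i}{h}+R_i,\qquad R_i=\frac1{2h^2}\sum_{j\sim i}(\beta_{i^+j^+}-\beta_{ij})(z_{i^+}-z_{j^+}).$$

In each case we shall choose a positive lattice function $\chi$ such that

$$\chi_i\le C(\delta_i+h)^2\ \text{ everywhere},\qquad W_{ii}^{-1}\le C\chi_i\ \text{ on }\Omega_h. \tag{7.4}$$

Since $Hz$ is a sum of $d$ second difference quotients, (5.3) will follow once we prove, for each direction, that

$$h^{-2}\sum_{i,j}\chi_i(\xi_j-\xi_i)^2\le C\vartheta\mathcal R. \tag{7.5}$$

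Summation by parts gives

$$\sum_i\chi_i\xi_i(L\xi)_i=-\frac1h\sum_iF_{i^+}(\chi_{i^+}\xi_{i^+}-\chi_i\xi_i)+\sum_i\chi_i\xi_iR_i. \tag{7.6}$$

If $i$ or one of its neighbors lies outside $\Omega_h$, then $\chi_i\le Ch^2$. At every node, $|F_i|\le C(h^{-1}+P)g_i$ and $|R_i|\le CPh^{-1}g_{i^+}$. If both $i$ and $i^+$ lie in $\Omega_h$, then $|R_i|\le CPV_ig_{i^+}$. Using $Ph^2\le1$, and recalling that $\sum_{j\sim i}\beta_{ij}=0$ on $\Omega_h$, we obtain

$$\sum_i\chi_iF_i^2\le C\mathcal R,\qquad \frac1h\sum_i\chi_i\xi_i^2\Big|\sum_{j\sim i}\beta_{ij}\Big|\le C\mathcal R, \tag{7.7}$$

$$\sum_i\chi_i|\xi_iR_i|\le CP\sum_i\chi_iV_i|\xi_i|g_{i^+}+C\mathcal R. \tag{7.8}$$

*Step 3: Case L.* Take $\phi_i=\delta_i+h$ and $\chi=\phi^2$. Then (7.4) holds, and neighbors satisfy $|\phi_i-\phi_j|\le h$ and $|\chi_i-\chi_j|\le Ch$. Put $y=\phi\xi$ and $\mathcal N=h^{-2}\sum_{i,j}(y_j-y_i)^2$. Symmetrizing in $i$ and $j$ gives

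$$\begin{aligned}\sum_i\chi_i\xi_i(L\xi)_i={}&\frac{\mathcal N}2-\frac1{2h^2}\sum_{i,j}(\phi_i-\phi_j)^2\xi_i\xi_j\\&+\frac1{4h}\sum_{i,j}\beta_{ij}(\chi_i-\chi_j)\xi_i\xi_j-\frac1{2h}\sum_i\chi_i\xi_i^2\sum_{j\sim i}\beta_{ij}\\ \ge{}&\frac{\mathcal N}2-C\mathcal R.\end{aligned}$$

On the other hand,

$$|\chi_{i^+}\xi_{i^+}-\chi_i\xi_i|\le\phi_{i^+}\big(|y_{i^+}-y_i|+2h|\xi_i|\big).$$

Since $V_i\le C$, (7.6)–(7.8) bound the same sum from above by $C(\mathcal R\mathcal N)^{1/2}+C\mathcal R$. Hence $\mathcal N\le C\mathcal R$. The inequality $\phi_i|\xi_j-\xi_i|\le|y_j-y_i|+h|\xi_j|$ now gives (7.5).

*Step 4: the weight in Case S.* Here $\frac12\le h^2a_{ij}\le\frac32$. We use the regularized distance $\tilde\delta$ of [19, Chapter VI, Theorem 2]. It vanishes outside $\Omega$, is smooth in $\Omega$, and satisfies there

$$c\delta\le\tilde\delta\le C\delta,\qquad |\nabla\tilde\delta|\le C,\qquad |\nabla^2\tilde\delta|\le C/\delta.$$

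Extend $\bar w$ by the value $1$ outside $\Omega_h$, and put

$$\zeta=(\tilde\delta+h)^{-2/m},\qquad w=\bar w+\zeta,\qquad \chi=w^{-m}.$$

Then (7.4) holds, because $\zeta^m\le w^m\le\bar w^m+\zeta^m$. We claim that at every node

$$w_j\le Cw_i\quad(j\sim i),\qquad (Lw)_i\ge P\big(V_i^s-Cw_i^{1+m}\big). \tag{7.9}$$

Consider $\zeta$ first. Its values at neighboring nodes are comparable, since $2/m\le4$. If $\delta_i\ge2h$, Taylor's theorem gives $|(L\zeta)_i|\le C(\delta_i^{-2}+P\delta_i^{-1})\zeta_i$. If $\delta_i<2h$, then $|(L\zeta)_i|\le Ch^{-2}\zeta_i$. In either case $|(L\zeta)_i|\le CP\zeta_i^{1+m}$.

For $i\in\Omega_h$, Theorem 5.1 gives $(L\bar w)_i\ge P(V_i^s-\bar w_i^{1+m})$. In particular,

$$\tfrac12\bar w_j\le(3d+Ph^2\bar w_i^{\,m})\,\bar w_i\le(3d+3)\,\bar w_i$$

for $j\sim i$, by (7.3). For $i\notin\Omega_h$ we have $\zeta_i^m\ge ch^{-2}$. Therefore $\bar w_j\le(3/h)^{1/m}\le C\zeta_i$, and $(L\bar w)_i\ge-Ch^{-2}\zeta_i\ge-Cw_i^{1+m}$. This proves (7.9).

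*Step 5: the convexity identity.* Let $\Phi=\chi\xi^2$, and note that $\chi^s=w^{-1-m}$. For neighbors $i,j$, define

$$E_{ij}=\Phi_j-\Phi_i-2\chi_i\xi_i(\xi_j-\xi_i)+m\chi_i^s\xi_i^2(w_j-w_i).$$

With $t=w_j/w_i$, completing the square gives

$$E_{ij}=\frac{(\chi_j\xi_j-\chi_i\xi_i)^2}{\chi_j}+\chi_i\xi_i^2\big(1+m(t-1)-t^m\big). \tag{7.10}$$

Both terms are nonnegative. Put $\mathcal E=\sum_{i,j}a_{ij}E_{ij}$. The definition of $E_{ij}$ yields

$$\mathcal E+m\sum_i\chi_i^s\xi_i^2(Lw)_i=2\sum_i\chi_i\xi_i(L\xi)_i-\sum_i(L\Phi)_i. \tag{7.11}$$

All sums are finite, since $\xi$ has finite support. We estimate the terms in turn. By (7.9),

$$m\sum_i\chi_i^s\xi_i^2(Lw)_i\ge mP\sum_i(\chi_iV_i)^s\xi_i^2-C\mathcal R.$$

By (7.7),

$$\Big|\sum_i(L\Phi)_i\Big|=\frac1h\Big|\sum_i\Phi_i\sum_{j\sim i}\beta_{ij}\Big|\le C\mathcal R.$$

For the remaining term we use (7.6). By Cauchy–Schwarz, (7.10) and (7.7),

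$$\frac2h\sum_i|F_{i^+}|\,|\chi_{i^+}\xi_{i^+}-\chi_i\xi_i|\le2\Big(\sum_i\chi_iF_i^2\Big)^{1/2}(2\mathcal E)^{1/2}\le\frac{\mathcal E}2+C\mathcal R.$$

By (7.8), Young's inequality, $m\ge\frac12$, and the inequality $\lambda^2\le1+\lambda^s$ for $\lambda\ge0$,

$$2\sum_i\chi_i|\xi_iR_i|\le mP\sum_i(\chi_iV_i)^2\xi_i^2+C\mathcal R\le mP\sum_i(\chi_iV_i)^s\xi_i^2+C\mathcal R.$$

Insert these four estimates into (7.11). The terms containing $V$ cancel, and we obtain $\mathcal E\le C\mathcal R$.

*Step 6: conclusion.* By (7.9), $C^{-1}\le t\le C$. Taylor's theorem gives

$$1+m(t-1)-t^m\ge c\,m(1-m)(t-1)^2\ge c\,\vartheta^{-1}(t^m-1)^2.$$

The first term of (7.10) equals $\chi_it^{-m}(\xi_j-t^m\xi_i)^2$. Hence

$$\chi_i(\xi_j-\xi_i)^2\le2\chi_i(\xi_j-t^m\xi_i)^2+2\chi_i\xi_i^2(t^m-1)^2\le C\vartheta E_{ij}.$$

Summing, and using $h^{-2}\le2a_{ij}$, proves (7.5) and hence (5.3). □
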